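\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Testing Closeness of Discrete Distributions with\\ Collision Counts and Low-Degree Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Diakonikolas, Valiant and Valiant showed that testing whether two distributions over $[n]$ are equal or $\eps$-far in $\ell_1$ distance takes $\Theta(\max\{n^{2/3}/\eps^{4/3},n^{1/2}/\eps^2\})$ samples. Their $\ell_2$ statistic is a quadratic polynomial in the observed counts, while their $\ell_1$ statistic divides by those counts. We determine, in two models, the degree needed to do without the division.

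First, let the tester be an arbitrary function of the $k$-way collision counts, $k\le d$, of polylogarithmically many fresh batches of samples. For fixed $\eps\le1$ there is a sharp threshold at $d=\frac13\log_2n\pm O(\log\log n)$. Below it, $n/\mathrm{polylog}(n)$ samples are necessary, on an explicit example built from Zipf's law. Above it, $O(n^{2/3})$ samples in $O(\log n)$ batches suffice.

Second, let the tester use any statistic of degree $d$ whose mean and variance separate the two cases. For all $d\ge2$ and $\eps\le1/8$, the sample complexity is $\Theta(\max\{n/(d\eps^2),\,n^{2/3}/\eps^{4/3},\,n^{1/2}/\eps^2\})$.
\end{abstract}

\section{Introduction}

Suppose that we can sample from two unknown distributions $p$ and $q$ over $n$ elements, and must decide, with success probability $2/3$, whether $p=q$ or $\|p-q\|_1\ge\eps$. This is the \emph{closeness testing} problem. Chan, Diakonikolas, Valiant and Valiant~\cite{CDVV} proved that its sample complexity is
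\begin{equation}\label{eq:opt}
\Theta\big(\max\{n^{2/3}/\eps^{4/3},\ n^{1/2}/\eps^2\}\big).
\end{equation}
If element $i$ occurs $X_i$ times in the first sample and $Y_i$ times in the second, their statistics for the $\ell_2$ and $\ell_1$ distances are
\[
\sum_i\big((X_i-Y_i)^2-X_i-Y_i\big)\qquad\text{and}\qquad
\sum_i\frac{(X_i-Y_i)^2-X_i-Y_i}{X_i+Y_i}.
\]
The first is a signed count of colliding pairs of samples. The second is not a polynomial, and~\cite{CDVV} point out that its denominator is crucial: it stops the noise of a few heavy elements from hiding the signal of many light ones.

How far can the optimal $\ell_1$ tester be simplified? Heavy elements also show up in three-way and four-way collisions, so one might hope to cancel their noise by adding a few terms of higher degree. Uniformity testing and $\ell_2$ closeness testing, after all, are solved optimally by pairwise collisions alone~\cite{DGPP}.

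\smallskip
\emph{We show that, at constant distance, no function of the collision counts of order up to $(\frac13-o(1))\log_2n$ tests closeness with fewer than $n/\mathrm{polylog}(n)$ samples.} For testers that draw logarithmically many batches, the constant $\frac13$ is exact: at that order the sample complexity falls from $n^{1-o(1)}$ all the way to $O(n^{2/3})$. The cause of this jump is arithmetic, and the tester that exploits it reads the collision counts modulo a power of two. Our second result concerns polynomials that are used in the ordinary way, through their mean and variance. These need degree of order $n^{1/3}$ to be optimal at small constant distance, and we find the whole trade-off between degree and sample size.

\medskip
\noindent{\bf Related Work.}
Collision testers go back to Goldreich and Ron~\cite{GR} and Batu et al.~\cite{BFRSW}. Their tight analysis is due to Diakonikolas, Gouleakis, Peebles and Price~\cite{DGPP}. For $\ell_1$ closeness they are applied after a step that depends on the data, which either removes the heavy elements~\cite{BFRSW} or splits them~\cite{DK}. Our results measure the cost of omitting that step. The lower bound in (\ref{eq:opt}) uses the methods of Valiant~\cite{Val} and Paninski~\cite{Pan}. It holds for all testers, so it does not separate one kind of statistic from another. We know of no earlier bounds for closeness testing in terms of the order or degree of the statistic.

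Separation of means relative to standard deviations is the usual criterion in the low-degree method~\cite{KWB}. Measuring degree by the number of samples involved follows Brennan et al.~\cite{BBHLS}. That method is known to mispredict running time for robust subspace recovery~\cite{JV} and for specially constructed problems~\cite{Mao}. By Theorem~\ref{thm:degree} it also does so for closeness testing, which has a linear-time algorithm. (The null hypothesis here is composite, so this does not bear on the formal low-degree conjecture.) Closest in spirit to our first lower bound is the work of Hsieh et al.~\cite{HKKLMT}, who bound the total variation distance between vectors of low-degree symmetric polynomials under a Gaussian null. Our data are integers, and their lattice structure determines the answer.

\medskip
\noindent{\bf Notation.}
We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. The total variation distance between the laws of $U$ and $U'$ is $\TV(U,U')$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The \emph{collision counts} of a pair of samples are
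\[
V_{ab}=\sum_i\binom{X_i}{a}\binom{Y_i}{b},\qquad a+b\ge1 .
\]
Thus $V_{ab}$ is the number of ways to choose $a$ samples from $p$ and $b$ from $q$ that are all equal. Its \emph{order} is $a+b$.

\medskip
\noindent{\bf Our Results.}
A \emph{collision tester of order $d$} works in rounds. In each round it chooses a number $s$, possibly at random and in the light of earlier rounds. Then $s$ fresh samples are drawn from each of $p$ and $q$, and the tester is told all their collision counts of order at most $d$. Its computation is unrestricted. Its sample size is the largest possible total of the numbers $s$. Since power sums generate the symmetric polynomials, a single round reveals every polynomial of degree at most $d$ in the $X_i,Y_i$ that is invariant under relabeling the domain.

\begin{theorem}\label{thm:collision}
There is an absolute constant $C$ such that the following holds for every $0<\eps\le1$ and all $n$ sufficiently large in terms of $\eps$.
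\begin{itemize}
\item[(a)] If $2\le d\le\frac13\log n-C\log(R\log n)$, then every collision tester of order $d$ with $R$ rounds needs at least $n/(R\log n)^C$ samples to test closeness.
\item[(b)] A collision tester of order $\frac13\log(n/\eps^2)+O(1)$ tests closeness with $O(\log n)$ nonadaptive rounds and $O(n^{2/3}/\eps^{4/3})$ samples. With one round, the same sample size is achieved at order $\frac43\log(n/\eps^2)+O(1)$.
\end{itemize}
\end{theorem}

Order $2$ already succeeds with $O(n/\eps^2)$ samples. So for fixed $\eps$ and polylogarithmic $R$, all the orders below the threshold together save only a polylogarithmic factor. For one round, the theorem locates the critical order between $(\frac13-o(1))\log n$ and $(\frac43+o(1))\log n$; we do not determine the constant in that case. We have not optimized $C$.

For the second result, say that a real statistic $f$ of $m$ samples from each distribution has \emph{degree at most $d$} if it is a sum of functions that each depend on at most $d$ of the $2m$ samples. No symmetry is assumed. Call $f$ \emph{$\eps$-separating} if
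\begin{align*}
&\E f\le0\ \text{ and }\ \Var f\le1&&\text{whenever }p=q,\\
&\E f\ge4\ \text{ and }\ \Var f\le(\E f)^2/16&&\text{whenever }\|p-q\|_1\ge\eps.
\end{align*}
By Chebyshev's inequality, comparing such an $f$ with $2$ tests closeness with error at most $1/4$.

\begin{theorem}\label{thm:degree}
Let $n,d\ge2$ and $0<\eps\le1/8$. The least $m$ for which there is an $\eps$-separating statistic of degree at most $d$ is
\[
\Theta\Big(\max\Big\{\frac{n}{d\eps^2},\ \frac{n^{2/3}}{\eps^{4/3}},\ \frac{n^{1/2}}{\eps^2}\Big\}\Big).
\]
\end{theorem}

Hence a separating statistic can attain (\ref{eq:opt}) exactly when its degree is allowed to be $\Omega(\min\{n^{1/3}/\eps^{2/3},n^{1/2}\})$. The conditions on the moments matter. In Appendix~\ref{app} we attain (\ref{eq:opt}) by thresholding a random, asymmetric statistic of degree $O(\log^2(n/\eps))$.

\medskip
\noindent{\bf The coupling approach.}
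The hard instance of~\cite{CDVV} has a heavy part shared by $p$ and $q$, and two disjoint light parts. For Theorem~\ref{thm:collision}(a) we give the heavy part Zipf's law, so that it has elements at every scale. The collisions of the light part shift the vector of collision counts, and we absorb this shift by altering the counts of Zipf elements. The heaviest ones absorb most of it, slightly lighter ones absorb most of the error, and so on. The final error must be absorbed exactly. This takes about $2^d$ alterations, which can be hidden among about $m$ rarely seen elements as long as $2^d\ll\sqrt m$. At $m=n^{2/3}$ this gives the threshold.

\medskip
\noindent{\bf Structure of the paper.}
Sections~\ref{sec:coll} and~\ref{sec:deg} give the testers for Theorems~\ref{thm:collision} and~\ref{thm:degree}. Section~\ref{sec:lb} proves both lower bounds.

\medskip
\noindent{\bf Remark.}
A tester that sees only collision counts cannot discard samples, so the usual reduction to Poisson sample sizes is not available. All our statements are for exact sample sizes.

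\section{Closeness testing from collision counts}\label{sec:coll}

For a round of size $s$, let
\[
A_s=\sum_i\big((-1)^{X_i}+(-1)^{Y_i}\big),\qquad B_s=\sum_i(-1)^{X_i+Y_i}.
\]
The identity $(-1)^{x+y}=\sum_{a,b\ge0}(-2)^{a+b}\binom xa\binom yb$ shows that the collision counts of order at most $d$ determine $A_s$ and $B_s$ modulo $2^{d+1}$. (Such $2$-adic constraints on power sums are familiar from the Hilbert--Kamke problem~\cite{Ark}.) The following is therefore a collision tester of order $d$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
Input: a power of two $m$ and an order $d\ge\frac12\log m+8$. Put $\tau=50\sqrt m$.
\begin{enumerate}
\item Run rounds of sizes $1,2,4,\dots,2m$.
\item If $\sum_i(X_i-Y_i)^2>100m$ in the round of size $m$, output DIFFERENT.
\item For $s=1,2,4,\dots,m$, let $Z_s=A_{2s}-2B_s$. If some $Z_s$ is at distance at least $\tau$ from $2^{d+1}\Z$, output DIFFERENT. Otherwise output EQUAL.
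\end{enumerate}}}
\medskip

\begin{proposition}\label{prop:parity}
There is an absolute constant $C_0$ such that, if $m\ge C_0n^{2/3}/\eps^{4/3}$ and $n$ is sufficiently large in terms of $\eps$, this tester is correct with probability at least $0.9$.
\end{proposition}

We first show that a discrepancy missed by Step 2 must involve light elements. Put $\delta_i=m(p_i-q_i)$, $\mu_i=m\max\{p_i,q_i\}$ and $L=3200/\eps^2$.

\begin{lemma}\label{lem:light}
Under the assumptions of Proposition~\ref{prop:parity}, if $\|p-q\|_1\ge\eps$ and $\|p-q\|_2^2\le400/m$, then $\sum_{i:\mu_i\le L}e^{-8\mu_i}\delta_i^2\ge100\sqrt m$.
\end{lemma}

\begin{proof}
At most $2m/L$ elements have $\mu_i>L$. By Cauchy--Schwarz they contribute at most $\sqrt{800/L}=\eps/2$ to $\|p-q\|_1$. So one of the sets $\{i:\mu_i\le1\}$ and $\{i:1<\mu_i\le L\}$ contributes at least $\eps/4$. Their sizes are at most $n$ and $2m$. By Cauchy--Schwarz again, the sum is at least
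\[
\min\Big\{\frac{e^{-8}m^2\eps^2}{16n},\ \frac{e^{-8L}m\eps^2}{32}\Big\}.
\]
The first term is at least $100\sqrt m$ when $C_0$ is large, and the second is when $n$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
In the round of size $m$ we have $\E\|X-Y-\delta\|_2^2\le2m$. Hence $\|X-Y-\delta\|_2\le10\sqrt m$ with probability at least $0.98$. On this event, Step 2 does not reject if $p=q$, and it rejects if $\|p-q\|_2^2>400/m$. (For $m>400n/\eps^2$, Step 2 alone is thus a tester of order $2$.)

Since $\E(-1)^{X_i}=(1-2p_i)^s$ in a round of size $s$,
\[
g(s):=\E Z_s=\sum_i\big((1-2p_i)^s-(1-2q_i)^s\big)^2 .
\]
A function of $k$ independent variables that changes by at most $c$ when one variable changes has variance at most $kc^2/4$, by the Efron--Stein inequality. Changing one sample changes $A_{2s}$ or $B_s$ by at most $4$, so $\Var Z_s\le16s+32s$. Consequently, with probability at least $1-96m/\tau^2>0.96$, we have $|Z_s-g(s)|<\tau$ for all $s$. Assume that this happens. If $p=q$, then $g=0$ and Step 3 outputs EQUAL.

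It remains to treat the case of Lemma~\ref{lem:light}. For $\mu_i\le L$ and large $n$, the mean value theorem gives
\[
|(1-2p_i)^m-(1-2q_i)^m|\ge2|\delta_i|(1-2\mu_i/m)^{m-1}\ge|\delta_i|e^{-4\mu_i}.
\]
Thus $g(m)\ge2\tau$. This value might be close to a multiple of $2^{d+1}$, which is why we use several sizes. We have $g(1)\le8$, and $g(2s)\le4g(s)$ by factoring a difference of squares. So the first $s$ with $g(s)\ge2\tau$ has $g(s)<8\tau$. For this $s$ we get $\tau<Z_s<9\tau$. As $2^{d+1}\ge10\tau$, Step 3 outputs DIFFERENT.
\end{proof}

\medskip
\noindent{\bf A one-round tester.}
To finish Theorem~\ref{thm:collision}(b), take one round of size $m$ and keep Step 2. Replace Step 3 by rejecting when $\Phi=\sum_i\phi(X_i,Y_i)$ exceeds $100\sqrt m$, where
\[
\phi(x,y)=(-1)^x+(-1)^y-2\operatorname{Re}\big(\mathrm i^{\,x-y}\big),\qquad \mathrm i^2=-1 .
\]
The coefficient of $\binom xa\binom yb$ in $\mathrm i^{\,x-y}$ is $(\mathrm i-1)^a(-\mathrm i-1)^b$, which is divisible by $2^{\lfloor(a+b)/2\rfloor}$ in $\Z[\mathrm i]$. So order $d=2\log m+10$ determines $\Phi$ modulo $32m$. Since $|\phi|\le4$ and $\phi(0,0)=0$, we have $|\Phi|\le8m$, and $\Phi$ is determined exactly.

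For independent Poisson counts with means $mp_i$ and $mq_i$, the mean of $\phi$ is
\[
2e^{-m(p_i+q_i)}(\cosh\delta_i-\cos\delta_i).
\]
This vanishes if $p_i=q_i$ and is always at least $2e^{-2\mu_i}\delta_i^2$. The bound $\TV(\Bin(m,t),\Poi(mt))\le t$ of~\cite{BH} shows that passing to the true counts changes the total mean by at most $16$. Therefore $|\E\Phi|\le16$ if $p=q$, and $\E\Phi\ge200\sqrt m-16$ in the case of Lemma~\ref{lem:light}. Efron--Stein gives $\Var\Phi\le128m$, and Chebyshev's inequality completes the proof.

\section{Closeness testing with a statistic of degree $d$}\label{sec:deg}

Here we approximate the denominator of~\cite{CDVV} by a polynomial. As in~\cite{DK}, the weights of the elements are estimated from separate samples. Let $K$ be a large absolute constant, and let $T_k$ be the Chebyshev polynomial of degree $k$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
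Input: three batches of $s$ samples from each of $p,q$, with counts $(X,Y)$, $(X',Y')$, $(X'',Y'')$.
\begin{enumerate}
\item Put $\gamma=K\max\{1/d^2,1/s,1/n\}$ and
$\displaystyle w(t)=\frac1{t+\gamma}\Big(1-\frac{T_{d-1}(1-2t)}{T_{d-1}(1+2\gamma)}\Big)$.
\item Let $w_i=w(\hat r_i)$, where $\hat r_i=(X_i''+Y_i'')/(2s)$.
\item Return $\displaystyle f=\frac{\sqrt\gamma}{2s}\sum_iw_i(X_i-Y_i)(X_i'-Y_i')$.
\end{enumerate}}}
\medskip

The bracket in Step 1 vanishes at $t=-\gamma$. So $w$ is a polynomial of degree $d-2$, and $f$ has degree at most $d$. The next proposition is the upper bound of Theorem~\ref{thm:degree}.

\begin{proposition}\label{prop:poly}
The statistic $f$ is $\eps$-separating once $s$ exceeds a sufficiently large constant times $\max\{n/(d\eps^2),n^{2/3}/\eps^{4/3},n^{1/2}/\eps^2\}$.
\end{proposition}

We isolate the property of the weights that is needed. Write $r=(p+q)/2$.

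\begin{lemma}\label{lem:weights}
Let $1/n\le\gamma\le K$. Let $w_i$ be weights, independent of the first two batches, such that for all $p,q$ and $i$,
\begin{equation}\label{eq:weights}
\E\big((r_i+\gamma)w_i-1\big)^2\le1/2500 .
\end{equation}
Then Step 3 gives an $\eps$-separating statistic if $s\ge C_1n\sqrt\gamma/\eps^2$, where $C_1$ depends only on $K$.
\end{lemma}

\begin{proof}
Put $\sigma=2/(s\sqrt\gamma)$, $Z=\sigma f$, $\Delta=p-q$ and $A=\sum_i\Delta_i^2/(r_i+\gamma)$. The vector $(X-Y)/s$ has mean $\Delta$ and covariance at most $2\operatorname{diag}(r)/s$ in the semidefinite order. Given the weights, $Z$ therefore has mean $\sum_iw_i\Delta_i^2$ and variance at most
\[
\frac4{s^2}\sum_iw_i^2r_i^2+\frac4s\sum_iw_i^2\Delta_i^2r_i .
\]
By (\ref{eq:weights}) and the triangle inequality, the conditional mean is within $A/50$ of $A$ in $L^2$. Also $4\E w_i^2\le5/(r_i+\gamma)^2$ and $\sum_ir_i^2/(r_i+\gamma)^2\le1/(4\gamma)$. Hence
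\[
|\E Z-A|\le A/50,\qquad\Var Z\le\sigma^2+5A/s+A^2/2500 .
\]
If $p=q$, then $A=0$, so $\E f=0$ and $\Var f\le1$. If $\|\Delta\|_1\ge\eps$, then $A\ge\eps^2/(1+n\gamma)\ge\eps^2/(2n\gamma)$ by Cauchy--Schwarz. Thus $A/\sigma\ge C_1/4$ and $sA\ge C_1/(2\sqrt K)$. For large $C_1$ this gives $\E f\ge4$ and $\Var f\le(\E f)^2/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
The assumption on $s$ gives $s\ge C_1n\sqrt\gamma/\eps^2$, so it suffices to check (\ref{eq:weights}). By convexity, $T_{d-1}(1+2\gamma)\ge2(d-1)^2\gamma\ge K/2$. Hence $|(t+\gamma)w(t)-1|\le2/K$ on $[0,1]$. Moreover $\Var\hat r_i\le r_i/(2s)$, and $\Pr[\hat r_i<r_i/2]\le e^{-sr_i/4}$ by the Chernoff bound. Splitting on this event,
\[
\E\Big(\frac{r_i+\gamma}{\hat r_i+\gamma}-1\Big)^2
\le\frac{r_i/(2s)}{(r_i/2+\gamma)^2}+\frac{r_i^2}{\gamma^2}e^{-sr_i/4}
=O\Big(\frac1{s\gamma}\Big)=O(1/K).
\]
For large $K$, these two estimates imply (\ref{eq:weights}).
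\end{proof}

\section{Lower bounds}\label{sec:lb}

\subsection{Collision testers.}

It is convenient to use the domain $[3n]$, which affects only the constant in Theorem~\ref{thm:collision}(a). Let $\zeta_i=1/(iH)$ for $i\in[n]$, where $H=\sum_{i\le n}1/i$. Let $\upsilon$ and $\upsilon'$ be uniform on the second and third blocks of $n$ elements; we call these elements \emph{light}. Our example is
\[
p=\tfrac12(\zeta+\upsilon),\qquad q=\tfrac12(\zeta+\upsilon'),\qquad\|p-q\|_1=1 .
\]

\begin{proposition}\label{prop:zipf}
Let $\Lambda\ge\log n$ and $d\ge2$ be integers with $2^d\le n^{1/3}/\Lambda^{105}$, and let $1\le s\le n/\Lambda^{28}$. In a round of size $s$, the vectors of collision counts of order at most $d$ under $(p,p)$ and under $(p,q)$ are at total variation distance $O(1/\Lambda)$.
\end{proposition}

Theorem~\ref{thm:collision}(a) follows by taking $\Lambda=R\lceil\log n\rceil$. Indeed, a tester with at most $n/\Lambda^{28}$ samples can be run on both inputs, coupled round by round, so that the transcripts differ with probability $O(R/\Lambda)=o(1)$.

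In the proof we may assume that $\Lambda$ exceeds any fixed constant. Note that $d,H\le\Lambda$. We use two standard facts. First, if $\lambda\ge1$ and the integer $j\ge0$ is within $O(\sqrt\lambda)$ of $\lambda$, then $\Pr[\Poi(\lambda)=j]=\Theta(\lambda^{-1/2})$. Second, a unimodal integer variable $U$ satisfies $\TV(U,U+k)\le|k|\max_j\Pr[U=j]$ for $k\in\Z$.

Let $D=\binom{d+2}2-1$ and
\[
v(x,y)=\Big(\binom xa\binom yb\Big)_{1\le a+b\le d}\in\Z^D .
\]
Denote the standard basis of $\Z^D$ by $e_{ab}$. We first study a Poisson version of the Zipf part. Put $S=s/(2H)$, so that $s/(2\Lambda)\le S\le n$, and put $\lambda_i=S/i$. Let $\xi_1,\dots,\xi_n$ be independent, each $\xi_i$ being a pair of independent $\Poi(\lambda_i)$ variables. Define
\[
W=\sum_{i\le n}v(\xi_i),\qquad\rho(z)=\TV(W,W+z)\quad(z\in\Z^D).
\]
Define $W_0$ and $\rho_0$ in the same way from the even indices only. Both $\rho$ and $\rho_0$ are symmetric and subadditive, and $\rho\le\rho_0$.

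We begin with the cost of hiding one element. Call $(x,y)\in\Z_{\ge0}^2$ \emph{central} if $|x-y|\le2\sqrt{x+1}$.

\begin{lemma}\label{lem:point}
If $(x,y)$ is central, then $\rho_0(v(x,y))=O((x+1)^3/\sqrt S)$.
\end{lemma}

\begin{proof}
We may assume $S\ge4(x+2)^2$. Let $\omega,\omega'$ be distinct central points whose first coordinates lie in $\{k-1,k\}$, where $0\le k\le x$. The set $I$ of even $i$ with $\lambda_i\in[k+1,k+2]$ has size $\Omega(S/(k+1)^2)$. For $i\in I$, the variable $\xi_i$ takes each of the values $\omega,\omega'$ with probability at least $\theta=\Omega(1/(k+1))$.

We use the idea of the Mineka coupling. With probability $2\theta$, generate such a $\xi_i$ by a fair choice between $\omega$ and $\omega'$, and otherwise draw it from the residual law. Condition on the set of indices that make a fair choice, of size $\kappa\sim\Bin(|I|,2\theta)$, and on all the other values. Then $W_0$ is a constant plus $\Bin(\kappa,\frac12)\cdot(v(\omega)-v(\omega'))$. Hence
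\[
\rho_0(v(\omega)-v(\omega'))\le\E(\kappa+1)^{-1/2}\le(2\theta|I|)^{-1/2}=O\big((x+1)^{3/2}/\sqrt S\big).
\]
Now walk from $(x,y)$ to $(x,x)$, and then down the diagonal, in $O(x+1)$ such steps. Since $v(0,0)=0$, subadditivity finishes the proof.
\end{proof}

To measure general shifts, regard $z\in\R^D$ as a linear functional on the polynomials $P(x,y)$ of degree at most $d$:
\[
\langle z,P\rangle=\sum_{1\le a+b\le d}z_{ab}\,\Delta_x^a\Delta_y^bP(0,0),
\]
where $\Delta_x,\Delta_y$ are forward differences. These are exactly the functionals that vanish on constants. Newton's formula gives $\langle v(\omega),P\rangle=P(\omega)-P(0,0)$.

Put $M=100d^2$. For a real scale $h\ge\Lambda^9$, define
\begin{gather*}
\Omega_h=\{(x,y)\in\R^2:0\le x\le Mh^2,\ |y-x|\le h\},\\
\|P\|_h=\max_{\Omega_h}\max\{|\partial_xP|,|\partial_yP|\},\qquad
|z|_h=\sup_{\|P\|_h\le1}\langle z,P\rangle .
\end{gather*}
In the coordinates $x$ and $u=y-x$, the region $\Omega_h$ is a rectangle. Say that two of its points are \emph{near} if their $x$-coordinates differ by at most $4h^2$ and their $u$-coordinates by at most $4h/M$.

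The Markov brothers' inequality states that a polynomial of degree at most $d$, bounded by $1$ on an interval of length $\ell$, has derivative at most $2d^2/\ell$ there. Apply it along the two directions of the rectangle. If $Q$ has degree at most $d$ and $|Q|\le1$ on $\Omega_h$, we obtain
\begin{equation}\label{eq:markov}
\|Q\|_h\le\frac{2d^2}h,\qquad|Q(\omega)-Q(\omega')|\le\frac{12d^2}M\le\frac18\quad\text{for near }\omega,\omega'.
\end{equation}
Every point of $\Omega_h$ is near a point of $\Omega_{(1-1/M)h}$. Applying (\ref{eq:markov}) to the partial derivatives of $P$ gives $\|P\|_{(1-1/M)h}\ge\frac78\|P\|_h$, and so
\begin{equation}\label{eq:scale}
|z|_{(1-1/M)h}\le2|z|_h .
\end{equation}

The next lemma absorbs a shift exactly. It is the only source of the factor $2^d$.

\begin{lemma}\label{lem:exact}
For $z\in\Z^D$ and $h\ge\Lambda^9$, we have $\rho_0(z)=O\big((|z|_h+2^dMh^3)(Mh^2)^3/\sqrt S\big)$.
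\end{lemma}

\begin{proof}
Let $G$ be the set of integer points of $\Omega_h$ with $x\ge h^2$. It has $O(Mh^3)$ points, all central, and it is a rectangular grid in the coordinates $(x,u)$. Consider the following linear system for $c\in\R^G$:
\begin{equation}\label{eq:system}
\sum_{\omega\in G}c_\omega P(\omega)=\langle z,P\rangle\qquad\text{for all $P$ of degree at most $d$}.
\end{equation}

\emph{There is a small real solution.} Each point of $\Omega_h$ is near a point of $G$. By (\ref{eq:markov}),
$\|P\|_h\le\frac{2d^2}h\cdot\frac87\max_G|P|\le\max_G|P|$.
Thus $|\langle z,P\rangle|\le|z|_h\max_G|P|$. By duality, (\ref{eq:system}) has a solution $c$ with $\|c\|_1\le|z|_h$.

\emph{There is an integer solution.} Expand $P$ by Newton's formula in the coordinates $(x,u)$, at the lowest corner $(x_*,u_*)$ of $G$. The coefficients are fixed integer combinations of values of $P$ on $G$. The basis polynomials $\binom{x-x_*}a\binom{u-u_*}b$ are integer-valued, so $z$ takes integer values on them. This gives a solution $c'\in\Z^G$.

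\emph{There is a small integer solution.} A function on $G$ is a polynomial of degree at most $d$ if and only if all its differences $\Delta_x^a\Delta_u^b$ with $a+b=d+1$ vanish wherever they are defined. (Here $\Delta_x$ is taken at fixed $u$. To see the claim, use Newton's formula on the whole grid.) The coefficient vectors of these differences therefore span the solutions of the homogeneous system. They are integer vectors of $\ell_1$ norm $2^{d+1}$. Write $c'-c$ as a real combination of at most $|G|$ of them, round each coefficient to the nearest integer, and subtract the rounded combination from $c'$. We get an integer solution $c''$ with $\|c''\|_1\le|z|_h+2^d|G|$.

Taking $P=1$ shows that $\sum_\omega c''_\omega=0$, so $z=\sum_\omega c''_\omega v(\omega)$. Now apply Lemma~\ref{lem:point} and subadditivity.
\end{proof}

Lemma~\ref{lem:exact} is useful only at small scales. We use the odd indices to bring a shift down from a large scale.

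\begin{lemma}\label{lem:descent}
Suppose that $S\ge\Lambda^{38}$, and put $h_0=\sqrt S/\Lambda^9$. For every $z\in\Z^D$,
\[
\rho(z)=O\Big(\frac{\Lambda^2|z|_{h_0}}{h_0}+\Lambda^{-4}+\frac{2^d\Lambda^{98}}{\sqrt S}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $|z|_{h_0}\le h_0$. Put $h_t=(1-1/M)^th_0$, and let $T$ be the first $t$ with $h_t\le\Lambda^{10}$. Then $T=O(\Lambda^3)$ and $h_T\ge\Lambda^{10}/2$.

We couple two copies $(\xi_i)$ and $(\xi_i')$ so that their sums usually satisfy $W'=W+z$. The odd indices are exposed one at a time, in an adaptive order. Each time, both $\xi_i$ and $\xi_i'$ have the correct law given everything exposed so far. Each copy then has the correct product law. If the construction fails at some point, we give the two copies equal fresh values on all remaining indices. There are $T$ stages, and $z_t$ denotes the remainder
\[
z-\sum_{i\text{ exposed}}\big(v(\xi_i')-v(\xi_i)\big)\in\Z^D
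\]
after $t$ of them.

\emph{One stage.} Let $t<T$ and $h=h_t$. The unit ball of $|\cdot|_h$ is the convex hull of the functionals $P\mapsto\pm\partial_xP(\omega)$ and $P\mapsto\pm\partial_yP(\omega)$, for $\omega\in\Omega_h$. By Carath\'eodory's theorem,
\[
\langle z_t,P\rangle=\sum_{j=1}^{D+1}c_j\,\partial_{\nu_j}P(\omega_j),\qquad\sum_j|c_j|\le|z_t|_h,
\]
with $\omega_j=(x_j,x_j+u_j)\in\Omega_h$ and directions $\nu_j\in\{(1,0),(0,1)\}$. Let $k_j$ be $c_j$ rounded toward zero. For each $j$ in turn, we find an element whose counts are near $\omega_j$ and move it by $k_j\nu_j$.

Choose an interval $J\subseteq[h^2,(M-1)h^2]$ of length $h^2$, all of whose points are within $2h^2$ of $x_j$. Put $g=\lfloor h/M\rfloor$, and choose an integer $u$ with $|u|\le h-g$ and $|u-u_j|\le g+1$. To an index $i$ with $\lambda_i\in J$ assign the cell
\[
\mathcal C_i=\big(\lceil\lambda_i\rceil,\ \lceil\lambda_i\rceil+u\big)+\{0,\dots,g-1\}^2 .
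\]
The convex hull of this cell lies in $\Omega_h$ and consists of points near $\omega_j$. Since $h\le\sqrt{\lambda_i}$, all its coordinates are within $2\sqrt{\lambda_i}$ of $\lambda_i$. Hence
\[
\Pr[\xi_i\in\mathcal C_i]=\Omega(g^2/\lambda_i)=\Omega(M^{-3})=\Omega(\Lambda^{-6}).
\]
Given this event, the two coordinates of $\xi_i$ are independent and unimodal, with point probabilities $O(1/g)$. So two variables with this conditional law can be coupled to differ by exactly $k_j\nu_j$, except with probability $O(|k_j|M/h)$.

Go through up to $\Lambda^8$ unexposed odd indices with $\lambda_i\in J$. For each, decide whether it falls in its cell, making the same decision in both copies. If it does not, give the copies the same value and continue. At the first index that does, use the coupling just described and pass to the next $j$. We fail if no index falls in its cell or if $\xi_i'\ne\xi_i+k_j\nu_j$.

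There are always enough indices. The number of odd $i\le n$ with $\lambda_i\in J$ is at least $S/(2M^2h^2)-1=\Omega(\Lambda^{14})$, while all stages together expose at most $T(D+1)\Lambda^8=O(\Lambda^{13})$.

The stage fails with probability $O(M|z_t|_h/h)+(D+1)e^{-\Omega(\Lambda^2)}$. Suppose that it succeeds, and let $i$ be the index moved for $j$. The mean value theorem and (\ref{eq:markov}) give
\[
\big|P(\xi_i')-P(\xi_i)-c_j\partial_{\nu_j}P(\omega_j)\big|\le\big(|c_j|/8+1\big)\|P\|_h .
\]
Summing over $j$, we find $|z_{t+1}|_h\le|z_t|_h/8+D+1$. By (\ref{eq:scale}) and induction,
\[
|z_t|_{h_t}\le4^{-t}|z|_{h_0}+3(D+1)\qquad(0\le t\le T).
\]

\emph{The total cost.} We have $h_t\ge2^{-t}h_0$ and $\sum_{t<T}1/h_t\le M/\Lambda^{10}$. So the probability that some stage fails is
\[
O\Big(\frac{M|z|_{h_0}}{h_0}+\frac{M^2D}{\Lambda^{10}}+TDe^{-\Omega(\Lambda^2)}\Big)
=O\Big(\frac{\Lambda^2|z|_{h_0}}{h_0}+\Lambda^{-4}\Big).
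\]
If none fails, then $|z_T|_{h_T}=O(\Lambda^{10})$, because $4^{-T}h_0\le h_T$. Give the unexposed odd indices equal values in the two copies. Finally, couple the even indices so that $W_0'=W_0+z_T$, except with probability $\rho_0(z_T)$. By Lemma~\ref{lem:exact}, this probability is $O(2^d\Lambda^{32}\cdot\Lambda^{66}/\sqrt S)$. When all steps succeed, $W'=W+z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zipf}]
Fix either input, $(p,p)$ or $(p,q)$, and let $V$ be the vector of collision counts. Let $z$ be the contribution of the light elements to $V$, with its two coordinates of order $1$ replaced by zero. The law of $V-z$ is the same for both inputs. It therefore suffices to prove $\TV(V,V-z)=O(1/\Lambda)$.

The coordinates of $z$ of order $j\ge2$ have expected sum at most $\binom{2s}jn(2n)^{-j}\le n(s/n)^j/j!$. So, except with probability $O(1/\Lambda)$, every coordinate of $z$ is at most $B=\Lambda s^2/n$. We claim that
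\begin{equation}\label{eq:unit}
\rho(te_{ab})=O(\Lambda^{-4})\qquad(1\le t\le B)
\end{equation}
for all $(a,b)$ in a set $\mathcal A$ of pairs of order at least $2$, which contains the support of $z$ except with probability $O(1/\Lambda)$.

If $s\le n^{2/3}/\Lambda^4$, let $\mathcal A$ consist of the pairs of order $2$. The other coordinates vanish except with probability $s^3/n^2\le\Lambda^{-12}$. We have $e_{20}=v(2,0)-2v(1,0)$, similarly for $e_{02}$, and $e_{11}=v(1,1)-v(1,0)-v(0,1)$. Lemma~\ref{lem:point} gives
\[
\rho(te_{ab})=O(B/\sqrt S)=O(\Lambda^{3/2}s^{3/2}/n)=O(\Lambda^{-4}).
\]

If $s>n^{2/3}/\Lambda^4$, let $\mathcal A$ consist of all pairs with $2\le a+b\le d$. Now $S\ge4^d\Lambda^{205}/2$, so Lemma~\ref{lem:descent} applies and its last term is $O(\Lambda^{-4})$. The difference $\Delta_x^a\Delta_y^bP(0,0)$ is an average of $\partial_x^a\partial_y^bP$ over $[0,a]\times[0,b]\subseteq\Omega_{h_0}$. Iterating (\ref{eq:markov}) gives $|e_{ab}|_{h_0}\le(2d^2/h_0)^{a+b-1}\le2d^2/h_0$. The first term in Lemma~\ref{lem:descent} is therefore
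\[
O(\Lambda^4B/h_0^2)=O(\Lambda^{24}s/n)=O(\Lambda^{-4}).
\]
This proves (\ref{eq:unit}).

It remains to pass to the exact sample size. Let $N=(N_1,N_2)$ be the numbers of Zipf elements in the two samples. Its coordinates are independent $\Bin(s,\frac12)$ variables in the true experiment, and independent $\Poi(s/2)$ variables in the Poisson one, where $N=(W_{10},W_{01})$. Since
\[
\Pr[\Bin(s,\tfrac12)=k]=\Pr[\Poi(\tfrac s2)=k]\,\frac{\Pr[\Poi(s/2)=s-k]}{\Pr[\Poi(s)=s]}
=O\big(\Pr[\Poi(\tfrac s2)=k]\big),
\]
the true law of $N$ is at most a constant times the Poisson law. Given $N$, the true Zipf contribution has the conditional law of $W$ and is independent of $z$.

Let $\rho_N(z')$ be the total variation distance between this conditional law and its translate by $z'$. It is subadditive in $z'$. For a fixed $z'$ whose coordinates of order $1$ vanish, its average under the Poisson law of $N$ equals $\rho(z')$. Expanding each coordinate of $z$ in binary, we conclude that
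\[
\TV(V,V-z)\le\E\rho_N(z)\le O(1/\Lambda)+\sum_{(a,b)\in\mathcal A}\ \sum_{j\ge0:\,2^j\le B}O\big(\rho(2^je_{ab})\big).
\]
There are $O(\Lambda^3)$ terms, so (\ref{eq:unit}) completes the proof.
\end{proof}

\subsection{Separating statistics.}

A separating statistic gives a tester, so the last two terms in Theorem~\ref{thm:degree} follow from the lower bound in (\ref{eq:opt})~\cite[Theorem 1]{CDVV}. They dominate the first term, up to a constant, when $d^2>n/32$. The remaining case is the following proposition, which we state for a domain of size $n+1$.

\begin{proposition}\label{prop:deglb}
Let $0<\eps\le1/8$ and $d^2\le n/32$. If an $\eps$-separating statistic over $\{0,1,\dots,n\}$ has degree at most $d$, then $m=\Omega(n/(d\eps^2))$.
\end{proposition}

We describe a distribution by its probabilities $x=(x_1,\dots,x_n)$, leaving the remaining mass $x_0$ on the element $0$. If $f$ has degree at most $d$, then $F(p,q)=\E_{p,q}f$ is a polynomial of degree at most $d$. For a multi-index $\alpha$, let $F_\alpha(x)$ be its derivative $\partial_p^\alpha F$ at $p=q=x$.

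The plan is to bound these derivatives at heavy elements using the variance, and then to extrapolate to light elements. The first step is a version of Bhattacharyya's inequality~\cite{Bha}.

\begin{lemma}\label{lem:var}
If all $x_i>0$ and $\sum_{i\ge1}x_i\le1/2$, then
\[
\Var_{x,x}f\ \ge\ \Sigma:=\sum_{\alpha\ne0}\frac{x^\alpha F_\alpha(x)^2}{\alpha!\,(2m)^{|\alpha|}} .
\]
\end{lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_m$ be the first sample, and put $\psi_i(\omega)=\mathbf 1[\omega=i]/x_i-\mathbf 1[\omega=0]/x_0$. Under $x$, the vector $\psi$ has mean zero. By Cauchy--Schwarz,
\[
\E\langle y,\psi\rangle^2=\sum_i\frac{y_i^2}{x_i}+\frac{(\sum_iy_i)^2}{x_0}\le2\sum_i\frac{y_i^2}{x_i}.
\]
So its covariance matrix $\Gamma$ is at most $2\operatorname{diag}(1/x_i)$.

We have $F(x+y,x)=\E_{x,x}\big[f\prod_t(1+\langle y,\psi(\omega_t)\rangle)\big]$. For $\mathbf j\in[n]^k$ with $k\ge1$, the corresponding derivative is therefore $F_{\mathbf j}=\E[f\Psi_{\mathbf j}]$, where
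\[
\Psi_{\mathbf j}=\sum_{t_1,\dots,t_k\text{ distinct}}\ \prod_{l=1}^k\psi_{j_l}(\omega_{t_l}).
\]
These variables have mean zero, and those with different $k$ are orthogonal. Write $x_{\mathbf j}=\prod_lx_{j_l}$. For a symmetric array $c$ indexed by $[n]^k$,
\[
\E\Big(\sum_{\mathbf j}c_{\mathbf j}\Psi_{\mathbf j}\Big)^2
=\binom mk(k!)^2\langle c,\Gamma^{\otimes k}c\rangle\le k!\,(2m)^k\sum_{\mathbf j}\frac{c_{\mathbf j}^2}{x_{\mathbf j}} .
\]
Take $c_{\mathbf j}=x_{\mathbf j}F_{\mathbf j}/(k!(2m)^k)$, and let $\Psi$ be the sum of $c_{\mathbf j}\Psi_{\mathbf j}$ over all $k$ and $\mathbf j$. Each $\alpha$ corresponds to $|\alpha|!/\alpha!$ tuples. Hence $\operatorname{Cov}(f,\Psi)=\Sigma$ and $\Var\Psi\le\Sigma$, and Cauchy--Schwarz gives the lemma.
\end{proof}

The second step must not lose a factor depending on $d$. Put $a=1/(128d^2)$.

\begin{lemma}\label{lem:extra}
There is an absolute constant $C_2$ such that every polynomial $Q$ of total degree at most $d$ in $k$ variables, where $1\le k\le d$, satisfies
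\[
Q(0)^2\le C_2^k\int_{[a,1/(8k)]^k}Q(t)^2\prod_{i=1}^k\frac{dt_i}{t_i}.
\]
\end{lemma}

\begin{proof}
Put $\beta=16ka=k/(8d^2)\le1/8$, and first let $P$ be univariate of degree at most $d$. Define the polynomial $U$ of degree $d$ by $U(\sin^2\theta)=\sin((2d+1)\theta)/\sin\theta$. Then $U(0)=2d+1$ and $U(r)^2\le1/r$ on $(0,1]$.

The Legendre polynomials satisfy $|L_j(y)|\le(|y|+\sqrt{y^2-1})^j$ for $|y|\ge1$. So the $j$th orthonormal polynomial on $[\beta,1]$ has squared value at $0$ at most $\frac{2j+1}{1-\beta}\big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\big)^{2j}$. Expand $PU$ in this basis and apply Cauchy--Schwarz. Since $\sum_{j\le2d}(2j+1)=U(0)^2$, we get
\[
P(0)^2\le\frac1{1-\beta}\Big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\Big)^{4d}\int_\beta^1P^2U^2\,dr
\le e^{O(\sqrt k)}\int_\beta^1P(r)^2\,\frac{dr}r .
\]

Apply this to $P(r)=Q(t)$ with $t=\frac r{16k}(1,u_2,\dots,u_k)$ and $u_2,\dots,u_k\in[1,2]$. Then integrate against $\prod_{i\ge2}du_i/u_i$, which has mass $(\ln2)^{k-1}$. The map $(r,u)\mapsto t$ is injective into $[a,1/(8k)]^k$, and it carries $\frac{dr}r\prod_{i\ge2}\frac{du_i}{u_i}$ to $\prod_i\frac{dt_i}{t_i}$.
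\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deglb}]
Let $\eta_1,\dots,\eta_n$ be independent. Each has density $\frac a{32n}t^{-3}$ on $[a,\infty)$, which has total mass $2d^2/n<1$, and otherwise equals $0$. Put $x_i=\frac1{4n}+\eta_i$.

\emph{The means.} Since $\E\sum_i\eta_i=1/32$, the event $\mathcal G=\{\sum_i\eta_i\le1/8\}$ has probability at least $3/4$. On $\mathcal G$, at most $1/(8a)\le n/2$ of the $\eta_i$ are nonzero. Put $\delta=2\eps/n\le1/(4n)$. Let $y_i=\pm\delta$, with independent fair signs, when $\eta_i=0$, and let $y_i=0$ otherwise. On $\mathcal G$, both $x$ and $x+y$ describe distributions, and they are $\eps$-far. Therefore
\[
\E\big[\mathbf 1_{\mathcal G}\,(F(x+y,x)-F(x,x))\big]\ge3 .
\]
Expand in $y$. Averaging over the signs leaves only the nonzero $\alpha$ with even entries and $|\alpha|\le d$. All sums below range over these $\alpha$. Let $I$ be the support of $\alpha$, let $k=|I|$, and define for $t\in\R^I$
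\[
Q_\alpha(t)=\E\Big[\mathbf 1\Big[\sum_{i\notin I}\eta_i\le\tfrac18\Big]\,F_\alpha(x)\big|_{\eta_I=t}\Big],
\]
where the expectation is over the coordinates outside $I$. This is a polynomial of degree at most $d$ in $t$. The term $\alpha$ of the expansion vanishes unless $\eta_I=0$, so
\begin{equation}\label{eq:mean}
3\le\sum_\alpha\frac{\delta^{|\alpha|}}{\alpha!}\,|Q_\alpha(0)| .
\end{equation}

\emph{The variances.} Whenever $\sum_i\eta_i\le1/4$, Lemma~\ref{lem:var} applies and gives $\Sigma\le1$. Integrate this inequality over that event. For the term $\alpha$, keep only the part on which $\eta_I=t\in[a,1/(8k)]^I$ and $\sum_{i\notin I}\eta_i\le1/8$. There $x^\alpha\ge a^{|\alpha|-2k}\prod_{i\in I}t_i^2$. Jensen's inequality and then Lemma~\ref{lem:extra} give
\begin{equation}\label{eq:variance}
\begin{split}
1&\ge\sum_\alpha\frac1{\alpha!}\Big(\frac a{2m}\Big)^{|\alpha|}(32na)^{-k}\int_{[a,1/(8k)]^I}Q_\alpha(t)^2\prod_{i\in I}\frac{dt_i}{t_i}\\
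&\ge\sum_\alpha\frac1{\alpha!}\Big(\frac a{2m}\Big)^{|\alpha|}(32C_2na)^{-k}\,Q_\alpha(0)^2 .
\end{split}
\end{equation}

Put $b=2m\delta^2/a$. Combining (\ref{eq:mean}) and (\ref{eq:variance}) by Cauchy--Schwarz,
\[
9\le\sum_\alpha\frac{b^{|\alpha|}}{\alpha!}(32C_2na)^k\le\big(1+32C_2na(\cosh b-1)\big)^n-1 .
\]
Let $\theta=md\eps^2/n$. If $\theta\le1/1024$, then $b=1024\,\theta d/n\le1$, so $\cosh b-1\le b^2$. Since $n^2ab^2=8192\,\theta^2$, we obtain $10\le e^{O(\theta^2)}$. In all cases, then, $\theta=\Omega(1)$.
\end{proof}

This proposition did not use the variance bound for far pairs. It also holds for a statistic of degree at most $d$ that is chosen at random, because averaging over the choice keeps the mean and does not increase the variance.

\appendix
\section{A threshold tester of degree $O(\log^2(n/\eps))$}\label{app}

We show that the degree needed for thresholding can be exponentially smaller than the degree needed for separation. The tool is a result of Beigel, Reingold and Spielman~\cite{BRS} and Tarui~\cite{Tar}: for $t\ge2$ and $\delta\le1/2$, there is a random real polynomial of degree $O(\log t\,\log(1/\delta))$ that equals the OR of $t$ bits with probability at least $1-\delta$ on each input.

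\begin{proposition}
For $n\ge2$ and $0<\eps\le1$, closeness can be tested with the sample size (\ref{eq:opt}) by choosing a statistic of degree $O(\log^2(n/\eps))$ at random, independently of the data, and comparing it with a fixed threshold.
\end{proposition}

\begin{proof}
Use Step 3 of Section~\ref{sec:deg} with $\gamma=K\max\{1/s,1/n\}$ and the following weights. By tossing fair coins, extract $s$ independent samples of $r=(p+q)/2$ from the third batch. Cut them into $J=10^4$ blocks of length $\ell=\lfloor s/J\rfloor$. Let $w_i$ be the average over the blocks of
\[
\sum_{t=0}^{\ell}(1+\gamma)^{-t-1}\,\mathbf 1[\text{$i$ is not among the first $t$ samples of the block}].
\]
Put $\theta=(1-r_i)/(1+\gamma)$. This sum has mean $(1-\theta^{\ell+1})/(r_i+\gamma)$, and $\theta^{\ell+1}\le1/(\gamma(\ell+1))\le J/K$. Its second moment is at most $2(1+\gamma)^{-2}\sum_{t\ge0}(t+1)\theta^t=2/(r_i+\gamma)^2$. So the left side of (\ref{eq:weights}) is at most $2/J+(J/K)^2$, which is at most $1/2500$ for large $K$. By Lemma~\ref{lem:weights}, comparing $f$ with $2$ has error at most $1/4$ for some $s$ of order (\ref{eq:opt}).

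Once the coins are fixed, each of the $O(ns)$ indicators is the negation of an OR of at most $s$ bits, and each bit depends on one sample. Replace each indicator by a random polynomial with error $c/(ns)$, for a small constant $c$. The new statistic has degree $O(\log^2(n/\eps))$ and equals $f$ with probability at least $19/20$. The total error is at most $1/4+1/20<1/3$.
\end{proof}

\end{document}
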